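# SEMISMOOTHNESS OF EXTREMAL-VALUED FUNCTIONS WITH THE SHARP SUMMABILITY EXPONENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mifflin proved that the maximum or minimum of a compact family of continuously differentiable functions on $R^n$ is semismooth. Under the same assumptions we bound the error in the semismoothness relation at every point. Take the errors at geometrically separated radii and keep the part exceeding four times the modulus of continuity of the gradients. The resulting sequence has $\ell^{(n+1)/2}$ norm at most $16L$, where $L$ bounds the gradients. Conversely, every positive sequence of norm at most $L/8$ is dominated by the errors of a convex function with Lipschitz constant $L$. The exponent cannot be lowered even for infinitely differentiable families. If the gradients are $C^{1,1}$ functions of $m$ parameters, then $n$ may be replaced by $m$.

With other constants, the estimate is preserved by composition. For equations composed of such functions, with Hölder continuous gradients and uniformly invertible Newton matrices, it gives the local error bound $(Ck^{-2/(n+1)})^k$ after $k$ Newton steps. This exponent is also optimal.

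## 1. INTRODUCTION

Many nonsmooth objective and constraint functions have the form

$$E(x)=\max\,[f(x,u):u\in U]\quad\text{or}\quad E(x)=\min\,[f(x,u):u\in U], \tag{1.1}$$

where $x\in R^n$, $U$ is compact, and $f$ and $\nabla_xf$ are continuous. Mifflin [12, Theorem 2] showed that such a function is "semismooth". With $\partial E$ denoting the generalized gradient of Clarke [4], this means that at each $x$ the error

$$\Delta(s,t)=\sup\Big[\Big|\langle g,d\rangle-\frac{E(x+sd)-E(x)}{s}\Big| : |d|=1,\ g\in\partial E(x+td)\Big]$$

tends to zero as $t\downarrow0$ with $0<s\le t$. We ask how large this error can be, and at how many scales.

Spingarn [17] and Daniilidis and Georgiev [5] characterized max functions by one-sided inequalities that are locally uniform in $x$, and Daniilidis and Malick [6] treated Hölder continuous gradients. Those inequalities bound the difference inside $\Delta$ from below. The kinks of a max function affect the bound from above. Two-sided uniformity in $x$ has been used as an additional hypothesis (Roubal and Valdman [16]), but it fails for the absolute value near zero. Power rates are known for semialgebraic and subanalytic functions (Bolte, Daniilidis and Lewis [1]), but they fail for general convex functions. We know of no earlier quantitative two-sided estimate under the assumptions of [12].

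In section 3 we prove one. Let $L$ bound the gradients $\nabla_xf(x,u)$, let $\omega_x$ be their common modulus of continuity at $x$, and let $[a]_+=\max(a,0)$. For radii within the domain that satisfy $s_k\le t_k$ and $t_{k+1}\le s_k/2$, we show that

$$\sum_k\big[\Delta(s_k,t_k)-4\omega_x(t_k)\big]_+^{(n+1)/2}\le(16L)^{(n+1)/2}. \tag{1.2}$$

This implies Mifflin's theorem. It also shows that the error exceeds $4\omega_x+\varepsilon$ at no more than $(16L/\varepsilon)^{(n+1)/2}$ dyadic radii, whatever the point $x$. A converse shows that $\ell^{(n+1)/2}$ is exactly the right sequence space. If the gradients are $C^{1,1}$ functions of $m$ parameters, as is usual in semi-infinite programming, we obtain the exponent $(m+1)/2$ for every $n$.

In section 4 we give the corresponding form of the composition theorem [12, Theorem 5]. Finite compositions of functions (1.1) retain the exponent $(n+1)/2$, however large the intermediate dimensions are.

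In section 5 we apply these results to the Newton method of Kummer [11] and Qi and Sun [14]. Semismoothness alone gives superlinear convergence with no rate. For the compositions of section 4, assuming Hölder continuous gradients and the usual invertibility condition, we find the worst-case local rate.

## 2. DEFINITIONS AND EXAMPLES

We write $B(x,r)$ for the closed Euclidean ball and $\|\cdot\|_p$ for the $\ell^p$ norm of a sequence, where $1\le p<\infty$. A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(r)\to0$ as $r\downarrow0$.

Let $F$ be Lipschitz near $x\in R^n$. Following [12], $F$ is *semismooth* at $x$ if $\langle g_k,d\rangle$ converges whenever $d\in R^n$, $t_k\downarrow0$, $h_k/t_k\to d$ and $g_k\in\partial F(x+h_k)$.

The chain rule may produce vectors outside $\partial F$. As in Norkin [13] and Gfrerer and Outrata [8], we therefore allow $\partial F$ to be replaced by a point-to-set map $D$ that has nonempty values and is bounded near $x$. When no map is named, $D=\partial F$.

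*Definition 1.* For small $0<s\le t$ let

$$q(s,d)=[F(x+sd)-F(x)]/s,$$

$$\Delta(s,t)=\sup\,[\,|\langle g,d\rangle-q(s,d)|:|d|=1,\ g\in D(x+td)\,].$$

A finite sequence of pairs $(s_k,t_k)$ is *separated* in $(0,R]$ if $0<s_k\le t_k\le R$ and $t_{k+1}\le s_k/2$ for all $k$.

*Definition 2.* Let $\omega$ be a modulus. $F$ is *$(p,\omega)$-semismooth* at $x$ (with respect to $D$) if there are $R,C>0$ such that

$$\big\|\,[\Delta(s_k,t_k)-C\omega(Ct_k)]_+\big\|_p\le C$$

for every sequence separated in $(0,R]$.

The strength of this property depends on $\omega$. In our theorems $\omega$ is the modulus of the gradients of the underlying smooth functions. In particular, $\omega=0$ when those functions are affine.

*Lemma 1. If $F$ is $(p,\omega)$-semismooth at $x$ with respect to $D$, then $\eta(t)=\sup_{s\le t}\Delta(s,t)$ tends to zero with $t$. If also $D\supset\partial F$ near $x$, then $F$ is semismooth at $x$.*

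Proof: If the first assertion fails, then for some $\varepsilon>0$ there are arbitrarily long separated sequences with $\Delta(s_k,t_k)\ge2\varepsilon$ and $C\omega(Ct_k)\le\varepsilon$. This contradicts Definition 2.

For $|d|=1$ and $s\le t$ we have $|q(s,d)-q(t,d)|\le2\eta(t)$. Hence the directional derivative $F'(x;\cdot)$ exists, and it is Lipschitz and positively homogeneous. Letting $s\downarrow0$ in the definition of $\Delta$ gives

$$|\langle g,h\rangle-F'(x;h)|\le|h|\,\eta(|h|)\quad\text{for small }h\ne0\text{ and }g\in D(x+h).$$

Put $h=h_k$ and divide by $t_k$. Since the $g_k$ are bounded, we get $\langle g_k,d\rangle\to F'(x;d)$ for $d\ne0$. The case $d=0$ is trivial. □

As an example, take $F(y)=|y|$ on $R$ and $x\neq0$. Then $\Delta(t,t)=0$ for $t<|x|$ and $\Delta(t,t)=2|x|/t$ for $t\ge|x|$. The convergence to zero is not uniform in $x$, yet $\sum_k\Delta(2^{-k},2^{-k})\le4$ for all $x$. For a convex function of one variable, a bound of this kind follows from the monotonicity of the derivative. In $R^n$ the difficulty is that the worst direction changes from one radius to the next.

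The function $F(y)=y^2$ has $\Delta(t,t)=t$ at $x=0$, where its gradient vanishes. Thus the term $\omega_x$ cannot be omitted from (1.2).

## 3. SUMMABILITY FOR EXTREMAL-VALUED FUNCTIONS

We make the assumptions of [12, Theorem 2]. Let $X\subset R^n$ be open, let $U$ be a nonempty sequentially compact space, and suppose that

(a) $f$ is continuous on $X\times U$,

(b) $\nabla_xf$ exists and is continuous and bounded on $X\times U$,

(c) $E$ has one of the two forms (1.1) on $X$.

Let $A(y)=\{u\in U:f(y,u)=E(y)\}$ be the set of indices *active* at $y$. We use the following result of Clarke [4, Theorem 2.1]; see also [12, Theorem 1].

*Proposition 1. $E$ is Lipschitz near each $y\in X$, and $\partial E(y)=\operatorname{conv}\{\nabla_xf(y,u):u\in A(y)\}$.*

Fix a ball $B(x,R)\subset X$ and define

$$G_x=\{\nabla_xf(x,u):u\in U\},$$

$$\omega_x(r)=\sup\,[\,|\nabla_xf(y,u)-\nabla_xf(x,u)|:|y-x|\le\min(r,R),\ u\in U\,].$$

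By sequential compactness, $\omega_x$ is a modulus. We will bound the errors of $E$ by a geometric quantity attached to $G_x$.

*Definition 3.* A *chain* in $G\subset R^n$ consists of points $a_1,\dots,a_{N+1}\in G$, unit vectors $d_1,\dots,d_N$ and positive numbers $\varepsilon_1,\dots,\varepsilon_N$ such that

$$\langle a_k-a_j,d_k\rangle\ge\varepsilon_k\quad\text{for all }j>k. \tag{3.1}$$

Let $\chi_p(G)$ be the supremum of $\|\varepsilon\|_p$ over all chains in $G$, or zero if there are none.

For $m\ge1$, we call $G$ *$m$-parametric* if it is covered by the images of finitely many maps $\psi_1,\dots,\psi_J$ from the closed unit ball of $R^m$ into $R^n$, each having a Lipschitz derivative.

Let $\kappa_m$ be the volume of the unit ball of $R^m$, with $\kappa_0=1$.

*Lemma 2. Let $p=(m+1)/2$. The volume $v$ of a cap of height $h\le2r$ in a ball of radius $r$ in $R^m$ satisfies*

$$\kappa_mr^m\Big(\frac h{2r}\Big)^p\le v\le\frac{\kappa_m}2(2r)^{p-1}h^p.$$

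*The upper bound also holds for $h>2r$, when the cap is the whole ball.*

Proof: We have $v=\kappa_{m-1}\int_0^h[\tau(2r-\tau)]^{p-1}d\tau$. Put $z=h/(2r)$ and $\tau=z\sigma$. Then

$$v=z^p\kappa_{m-1}\int_0^{2r}[\sigma(2r-z\sigma)]^{p-1}d\sigma\ge z^p\kappa_mr^m.$$

For the upper bound, combine $v\le\kappa_{m-1}(2r)^{p-1}h^p/p$ with

$$\kappa_m=2\kappa_{m-1}\int_0^1(1-\tau^2)^{p-1}d\tau\ge2\kappa_{m-1}/p.$$

The last assertion follows from the case $h=2r$. □

*Lemma 3. Let $m\ge1$ and $p=(m+1)/2$.*

*(a) If $G$ lies in a ball of radius $L$ in an $m$-dimensional affine subspace, then $\chi_p(G)\le8L$.*

*(b) Let $G$ be $m$-parametric. If $\Lambda>0$ bounds the diameter of $G$ and the norms and Lipschitz constants of the derivatives $\psi_1',\dots,\psi_J'$, then $\chi_p(G)\le128J^{1/p}\Lambda$.*

Remark: Packing caps on an outer parallel body is an idea from the polyhedral approximation theorems of Dudley [7] and Bronshtein and Ivanov [2]. Related packing arguments for nested polytopes occur in the work of Kamenev [10]. Part (a) adapts this idea to caps of unequal heights.

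Proof: (a) Identify the subspace with $R^m$ and the ball with $B(0,L)$. Given a chain, project each $d_k$ onto $R^m$ and normalize it. The projection is nonzero, and (3.1) is preserved. Note that $\varepsilon_k\le2L$, and consider the caps

$$S_k=\{y\in B(a_k,L):\langle y-a_k,d_k\rangle>L-\varepsilon_k\}.$$

By (3.1), $S_k$ misses $B(a_j,L)$ for $j>k$. So the caps are disjoint subsets of $B(0,2L)$, and Lemma 2 gives $\sum_k(\varepsilon_k/(2L))^p\le2^m\le4^p$.

(b) Given a chain, fix one of the maps $\psi$ and consider only those $k\le N$ for which $a_k=\psi(v_k)$ for some $v_k$. Put

$$w_k=\psi'(v_k)^Td_k/\Lambda,\qquad z_k=v_k+w_k,\qquad\sigma_k=(|w_k|^2+2\varepsilon_k/\Lambda)^{1/2}.$$

Then $0<\sigma_k<2$. For $j>k$, Taylor's formula and (3.1) give

$$-\varepsilon_k/\Lambda\ge\langle w_k,v_j-v_k\rangle-\tfrac12|v_j-v_k|^2,$$

which is equivalent to

$$|v_j-z_k|\ge\sigma_k. \tag{3.2}$$

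Fix $\gamma\in\{1/2,1/4,\dots\}$ and restrict further to the indices with $2\gamma<\sigma_k\le4\gamma$. By (3.2), the sets

$$S_k=B(v_k,\gamma)\cap B(z_k,\sigma_k-\gamma)\subset B(0,2)$$

have disjoint interiors.

To estimate their volumes, let $\tau_k=\sigma_k-|w_k|$ and $\theta_k=\min(\tau_k,2\gamma)$. Since $\tau_k\le4\gamma$,

$$\theta_k\ge\frac{\tau_k}2=\frac{\varepsilon_k}{\Lambda(\sigma_k+|w_k|)}\ge\frac{\varepsilon_k}{8\Lambda\gamma}.$$

Write $w_k=|w_k|\nu_k$ with $|\nu_k|=1$, and set $z_k'=v_k+(2\gamma-\theta_k)\nu_k$. For either value of the minimum defining $\theta_k$,

$$|z_k-z_k'|=\big||w_k|-2\gamma+\theta_k\big|\le\sigma_k-2\gamma.$$

Hence $S_k$ contains $B(v_k,\gamma)\cap B(z_k',\gamma)$, which contains a cap of $B(v_k,\gamma)$ of height $\theta_k/2$. By Lemma 2, the volume of $S_k$ is at least

$$\kappa_m\gamma^m\Big(\frac{\varepsilon_k}{32\Lambda\gamma^2}\Big)^p=\frac{\kappa_m}{\gamma}\Big(\frac{\varepsilon_k}{32\Lambda}\Big)^p.$$

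So the sum of $(\varepsilon_k/(32\Lambda))^p$ over these indices is at most $2^m\gamma$. Summing over $\gamma$ and over the $J$ maps gives a total of at most $2^mJ\le4^pJ$. □

We can now prove the main result.

*Theorem 1. Suppose that assumptions (a), (b) and (c) hold and $B(x,R)\subset X$. For every $p\ge1$ and every sequence separated in $(0,R]$, the errors of $E$ at $x$ satisfy*

$$\big\|\,[\Delta(s_k,t_k)-4\omega_x(t_k)]_+\big\|_p\le2\chi_p(G_x). \tag{3.3}$$

*In particular:*

*(i) If $G_x$ lies in a ball of radius $L$, then (1.2) holds. Thus $E$ is always $((n+1)/2,\omega_x)$-semismooth at $x$.*

*(ii) If $G_x$ is $m$-parametric, then $E$ is $((m+1)/2,\omega_x)$-semismooth at $x$, and the bound in (3.3) is at most $256J^{2/(m+1)}\Lambda$, with $J,\Lambda$ as in Lemma 3.*

Proof: By changing signs we may assume that $E$ is a max function. Write $\omega=\omega_x$ and

$$a(u)=\nabla_xf(x,u),\qquad c(u)=E(x)-f(x,u)\ge0.$$

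For $|d|=1$ and $0<\tau\le R$, the mean value theorem gives

$$\Big|\frac{f(x+\tau d,u)-E(x)}\tau-\langle a(u),d\rangle+\frac{c(u)}\tau\Big|\le\omega(\tau). \tag{3.4}$$

Define

$$\pi(\tau,d)=\max\,[\langle a(u),d\rangle-c(u)/\tau:u\in U].$$

This function is nondecreasing in $\tau$, and $|q(\tau,d)-\pi(\tau,d)|\le\omega(\tau)$.

Let $(s_k,t_k)$, $k=1,\dots,N$, be separated. Choose any unit vectors $d_k$ and any $u_k\in A(x+t_kd_k)$, and let $g_k=\nabla_xf(x+t_kd_k,u_k)$. By Proposition 1, it suffices to prove (3.3) with $|\langle g_k,d_k\rangle-q(s_k,d_k)|$ in place of $\Delta(s_k,t_k)$.

Choose also $u_{N+1}\in A(x)$. Put $a_k=a(u_k)$ and $c_k=c(u_k)$, so that $c_{N+1}=0$. For $k\le N$ put

$$\omega_k=\omega(t_k),\qquad e_k=\langle a_k,d_k\rangle-\pi(s_k,d_k).$$

Then

$$|\langle g_k,d_k\rangle-q(s_k,d_k)-e_k|\le2\omega_k. \tag{3.5}$$

Since $u_k$ is active, (3.4) gives

$$\langle a_k,d_k\rangle-c_k/t_k\ge q(t_k,d_k)-\omega_k\ge\pi(s_k,d_k)-2\omega_k.$$

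Therefore

$$0\le c_k/t_k\le e_k+2\omega_k. \tag{3.6}$$

Now let

$$\varepsilon_k=\Big[\min_{k<j\le N+1}\langle a_k-a_j,d_k\rangle\Big]_+.$$

The points $a_k$ with $\varepsilon_k>0$, followed by $a_{N+1}$, form a chain in $G_x$. So $\|\varepsilon\|_p\le\chi_p(G_x)$.

Let $M_k=(\max_{j\ge k}c_j)/t_k$ for $k\le N$, and let $M_{N+1}=0$. Take $j$ attaining the minimum in $\varepsilon_k$, and use $u_j$ in the definition of $\pi(s_k,d_k)$. By separation,

$$e_k\le\langle a_k-a_j,d_k\rangle+c_j/s_k\le\varepsilon_k+M_{k+1}/2. \tag{3.7}$$

From (3.6) and (3.7),

$$M_k\le\max(c_k/t_k,\,M_{k+1}/2)\le\varepsilon_k+2\omega_k+M_{k+1}/2.$$

Let $b_k=\sum_{j=k}^N2^{k-j}\varepsilon_j$. As $\omega_k$ is nonincreasing in $k$, backward induction gives $M_k\le b_k+4\omega_k$. Returning to (3.6) and (3.7), we obtain

$$-2\omega_k\le e_k\le b_k+2\omega_k.$$

By (3.5), then,

$$|\langle g_k,d_k\rangle-q(s_k,d_k)|\le b_k+4\omega_k.$$

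Minkowski's inequality gives $\|b\|_p\le2\|\varepsilon\|_p$, which proves (3.3). Parts (i) and (ii) follow from Lemma 3. □

Remarks: By Lemma 1, Theorem 1 contains [12, Theorem 2]. If $x$ ranges over a compact subset of $X$, one may use the same $R$, $L$ and modulus for all $x$. The principle that a bounded monotone quantity limits the number of bad scales at every point is familiar in geometric analysis; see Cheeger and Naber [3].

For families whose gradients lie in a given bounded set $G$, the constant $2\chi_p(G)$ is optimal within a factor of two. Indeed, given a chain, let $t_1=1$, $c_k=\varepsilon_kt_k$ and $t_{k+1}=c_k/(2\operatorname{diam}G)$ for $k\le N$, and let $c_{N+1}=0$. Put $E(y)=\max_k[\langle a_k,y\rangle-c_k]$. At $t_kd_k$, the $k$th term is at least as large as the later terms, by (3.1). It is at least as large as the earlier terms because $c_j-c_k\ge t_k\operatorname{diam}G$ for $j<k$. So $\Delta(t_k,t_k)\ge\varepsilon_k$ at $x=0$.

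To show that the exponents are exact, we construct chains whose numbers $\varepsilon_k$ are prescribed in any order.

*Lemma 4. Let $p=(m+1)/2$, and let $K\subset B(0,r)\subset R^m$ be a closed ball of radius $\lambda>0$. Let $\varepsilon_1,\varepsilon_2,\dots$ be positive, with $\|\varepsilon\|_p\le\lambda^2/(2r)$. Then there are nonzero points $a_1,a_2,\dots$ in $K$ that satisfy (3.1) with $d_k=a_k/|a_k|$.*

Proof: Let $K_1=K$. If $K_k$ is compact and has positive volume, let $a_k$ be a point of largest norm in $K_k$ and put

$$K_{k+1}=\{y\in K_k:\langle y,d_k\rangle\le|a_k|-\varepsilon_k\}.$$

The part removed lies in a cap of $B(0,|a_k|)$ of height $\varepsilon_k$. By Lemma 2, the volume removed in any number of steps is at most

$$\frac{\kappa_m}2(2r)^{p-1}\|\varepsilon\|_p^p\le\frac{\kappa_m\lambda^{m+1}}{4r}\le\frac{\kappa_m\lambda^m}4.$$

So the construction never stops. Since $a_j\in K_{k+1}$ for $j>k$, (3.1) holds. □

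*Theorem 2. Let $1\le m\le n$ and $p=(m+1)/2$, and let $U$ be the closed ball of radius $L$ about zero in $R^m\times\{0\}\subset R^n$. Let $\{t_k\}$ and $\{\delta_k\}$ be infinite positive sequences with $t_{k+1}\le t_k/2$ and $\|\delta\|_p\le L/8$. Then there is a continuous function $c$ such that the convex function*

$$E(y)=\max\,[\langle u,y\rangle-c(u):u\in U]$$

*satisfies $\Delta(t_k,t_k)\ge\delta_k$ at $x=0$ for every $k$. If $\sum_kt_k\delta_k^{-N}<\infty$ for every positive integer $N$, then $c$ may be taken infinitely differentiable.*

Proof: Put $\varepsilon_k=(2/t_k)\sum_{j\ge k}\delta_jt_j$. Then $\delta_k\le\varepsilon_k\le2\sum_{j\ge k}2^{k-j}\delta_j$, so $\|\varepsilon\|_p\le L/2$. Take $a_k$ and $d_k$ from Lemma 4 with $K=U$ and $\lambda=r=L$.

Let $\theta:R\to[0,1]$ be infinitely differentiable, equal to $0$ on $(-\infty,-1]$ and equal to $1$ on $[-1/2,\infty)$. Define

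$$c(u)=\sum_j\delta_jt_j\,\theta\big(\langle u-a_j,d_j\rangle/\varepsilon_j\big).$$

The series converges uniformly. Under the additional assumption, so do all its termwise derivatives.

At $u=a_k$ the terms with $j<k$ vanish, by (3.1). Hence $c(a_k)\le\varepsilon_kt_k/2$, which tends to zero. As $c\ge0$, it follows that $E(0)=0$.

Let $u$ be active at $t_kd_k$. Comparison with $a_k$ gives

$$t_k\langle u-a_k,d_k\rangle\ge c(u)-c(a_k)\ge-\varepsilon_kt_k/2.$$

So the $k$th term of $c(u)$ equals $\delta_kt_k$. Finally, $u\in\partial E(t_kd_k)$ and

$$\langle u,d_k\rangle-q(t_k,d_k)=c(u)/t_k\ge\delta_k.\qquad\square$$

Remark: Here $\omega_x=0$ and $G_x=U$. Take $t_k=2^{-k}$, and let $\delta_k$ be a small multiple of $(k\log^2(k+1))^{-1/p}$. The family is then infinitely differentiable in $(y,u)$, and $\sum_k\Delta(t_k,t_k)^{p'}=\infty$ for all $0<p'<p$. Thus the exponent cannot be lowered in Theorem 1(i), nor in Theorem 1(ii) when $m\le n$.

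## 4. SUMMABILITY UNDER COMPOSITION

Let $f_1,\dots,f_l:R^n\to R$ and $E:R^l\to R$ be locally Lipschitz, with associated maps $D_1,\dots,D_l$ and $D_E$. Put $Y=(f_1,\dots,f_l)$, $F=E\circ Y$ and

$$D(y)=\operatorname{conv}\Big\{\sum_iw_ig^i:g^i\in D_i(y),\ w\in D_E(Y(y))\Big\}. \tag{4.1}$$

The chain rule [12, Theorem 4] gives the following.

*Proposition 2. If $D_i\supset\partial f_i$ for each $i$ and $D_E\supset\partial E$, then $D\supset\partial F$.*

*Theorem 3. Suppose each $f_i$ is $(p,\omega)$-semismooth at $x$ with respect to $D_i$, and $E$ is $(p,\omega)$-semismooth at $Y(x)$ with respect to $D_E$. Then $F$ is $(p,\omega)$-semismooth at $x$ with respect to $D$.*

Proof: Let $\bar y=Y(x)$. Let $K\ge1$ bound $D_E$ near $\bar y$ and the Lipschitz constants of $Y$ near $x$ and of $E$ near $\bar y$. Let $\Delta_E$ be the error of $E$ at $\bar y$, and let $\Delta_Y$ be the sum of the errors of the $f_i$ at $x$. Choose $R$ so small that all these bounds and the assumed estimates apply up to radius $KR$.

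Take $0<s\le t\le R$, $|d|=1$, and $g=\sum_iw_ig^i$ as in (4.1) with $y=x+td$. It suffices to consider such $g$, since convex combinations do not increase the error. Put

$$z(\tau)=[Y(x+\tau d)-\bar y]/\tau,\qquad v=(\langle g^i,d\rangle)_{i=1}^l,\qquad\lambda=|z(t)|\le K.$$

Then $|v-z(s)|\le\Delta_Y(s,t)$, $|v-z(t)|\le\Delta_Y(t,t)$ and $w\in D_E(\bar y+tz(t))$. Therefore

$$\begin{aligned}|\langle g,d\rangle-q(s,d)|&\le K|v-z(t)|+K|z(t)-z(s)|+\Big|\langle w,z(t)\rangle-\frac{E(\bar y+sz(t))-E(\bar y)}s\Big|\\&\le K\Delta_Y(s,t)+2K\Delta_Y(t,t)+\lambda\Delta_E(\lambda s,\lambda t),\end{aligned}\tag{4.2}$$

where the last term is read as zero if $\lambda=0$.

Apply (4.2) along a separated sequence, with arbitrary choices of $d$ and $g$ at each index. The pairs $(t_k,t_k)$ are also separated, so the first two terms satisfy an estimate of the required form.

For the third term, divide the indices with $\lambda_k>0$ into classes according to the parity of $k$ and the integer $i\ge0$ for which $2^{-i-1}K<\lambda_k\le2^{-i}K$. If $j>k$ belong to one class, then

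$$\lambda_jt_j\le2\lambda_k\cdot s_k/4=\lambda_ks_k/2.$$

So within each class the pairs $(\lambda_ks_k,\lambda_kt_k)$ are separated in $(0,KR]$. If $C$ is the constant of Definition 2 for $E$, then

$$\big\|\,[\lambda_k\Delta_E(\lambda_ks_k,\lambda_kt_k)-KC\omega(KCt_k)]_+\big\|_p\le2\sum_{i\ge0}2^{-i}KC=4KC.$$

Adding the three estimates completes the proof. □

If the outer function has the form (1.1) on $R^l$, Theorems 1(i) and 3 give an exponent that grows with $l$. We now show that this loss can be avoided.

Call $E$ *extremal with modulus $\omega$* if it has one of the forms (1.1) on a whole Euclidean space, $U$ is sequentially compact, $f$ and $\nabla_xf$ are continuous, and for each bounded set there is a $C$ such that

$$|\nabla_xf(y,u)-\nabla_xf(z,u)|\le C\omega(C|y-z|) \tag{4.3}$$

for all $y,z$ in that set and all $u\in U$. Any finitely many such continuous families satisfy (4.3) for some $\omega$, namely a weighted sum of their moduli on the balls $B(0,j)$. If the gradients are locally $\alpha$-Hölder, uniformly in $u$, one may take $\omega(r)=r^\alpha$.

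*Definition 4.* Let $F_1,\dots,F_n$ be the coordinate functions of $R^n$, with $D_j=\{\nabla F_j\}$. For $n<j\le N$ let

$$F_j=E_j(F_1,\dots,F_{j-1}),$$

where $E_j$ is extremal with modulus $\omega$, and form $D_j$ by (4.1) from $D_1,\dots,D_{j-1}$ and $\partial E_j$. We call $F_N$ an *extremal composition with modulus $\omega$*, and $D_N$ its *chain rule map*.

Maxima and minima may alternate freely. Continuously differentiable operations are included by taking $U$ to be a point.

*Theorem 4. An extremal composition on $R^n$ with modulus $\omega$ is $((n+1)/2,\omega)$-semismooth at every $x$, with respect to both its chain rule map and its generalized gradient. If the gradient set of each family defining an $E_j$ is $m$-parametric at $(F_1(x),\dots,F_{j-1}(x))$, then $n$ may be replaced by $m$.*

Remark: The decomposition used below is the device by which Hartman [9] composed differences of convex functions. We also keep track of the modulus and of the chain rule map.

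Proof: By Proposition 2 it suffices to treat $D_N$. The second assertion follows by induction from Theorems 1(ii) and 3.

For the first, fix a bounded open ball $X$ containing $x$. We claim that there are max functions $P_j^+$ and $P_j^-$ on $R^n$, extremal with modulus $\omega$, such that

$$F_j=P_j^+-P_j^-\quad\text{and}\quad D_j\subset\partial P_j^+-\partial P_j^-\quad\text{on }X. \tag{4.4}$$

Given (4.4), the error of $F_N$ is at most the sum of the errors of $P_N^+$ and $P_N^-$, and Theorem 1(i) applies.

The claim is clear for $j\le n$. Suppose it holds for all $i<j$, with $P_i^\pm=\max_{v_i^\pm}\phi_i^\pm(\cdot,v_i^\pm)$. We may assume $E_j=\max_ue(\cdot,u)$; for a minimum, treat $-E_j$ and exchange $P_j^+$ and $P_j^-$. Let $v$ collect all the indices $v_i^\pm$, and put

$$Z(y,v)=\big(\phi_i^+(y,v_i^+)-\phi_i^-(y,v_i^-)\big)_{i<j},\qquad S(y,v)=\sum_{i<j}\big[\phi_i^+(y,v_i^+)+\phi_i^-(y,v_i^-)\big].$$

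Take a ball containing all $Z(y,v)$ with $y\in X$. Let $K$ bound the absolute values of the partial derivatives of all $e(\cdot,u)$ on this ball. Define

$$P_j^+(y)=\max_{u,v}\,[e(Z(y,v),u)+KS(y,v)],\qquad P_j^-(y)=\max_vKS(y,v).$$

The index spaces are sequentially compact. Both families satisfy (4.3), by the ordinary chain rule and because $Z$ is locally Lipschitz in $y$, uniformly in $v$.

Let $y\in X$, and let $\bar v$ be active at $y$ in every $P_i^\pm$ with $i<j$. For all $u$ and $v$,

$$e(Z(y,v),u)-e(Z(y,\bar v),u)\le K\|Z(y,v)-Z(y,\bar v)\|_1\le K[S(y,\bar v)-S(y,v)].$$

So $\bar v$ attains the maximum over $v$ in both definitions. Since $Z(y,\bar v)=(F_1(y),\dots,F_{j-1}(y))$, we get $P_j^+(y)-P_j^-(y)=F_j(y)$.

Moreover, $(u,\bar v)$ is active for $P_j^+$ whenever $u$ is active for $E_j$ at $Z(y,\bar v)$. By Proposition 1,

$$\sum_i\big[(K+w_i)\xi_i^++(K-w_i)\xi_i^-\big]\in\partial P_j^+(y),\qquad K\sum_i(\xi_i^++\xi_i^-)\in\partial P_j^-(y)$$

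whenever $w$ and the $\xi_i^\pm$ are gradients of active members of the families defining $E_j$ and the $P_i^\pm$. Both expressions are affine in each of these vectors separately. By convexity, the inclusions therefore hold for all $w\in\partial E_j(Z(y,\bar v))$ and all $\xi_i^\pm\in\partial P_i^\pm(y)$.

The difference of the two expressions is $\sum_iw_i(\xi_i^+-\xi_i^-)$. The induction hypothesis and the convexity of $\partial P_j^+(y)-\partial P_j^-(y)$ now give (4.4). □

## 5. THE LOCAL RATE OF NEWTON'S METHOD

Consider the equation $\Phi(x)=0$, where $\Phi=(F^1,\dots,F^n)$ is locally Lipschitz on $R^n$ and $F^i$ has an associated map $D^i$. A *Newton matrix* at $y$ is a matrix whose $i$th row lies in $D^i(y)$ for each $i$. The iteration is

$$x_{k+1}=x_k-V_k^{-1}\Phi(x_k),\qquad k=1,2,\dots, \tag{5.1}$$

where $V_k$ is any Newton matrix at $x_k$. We call a solution $\bar x$ *regular* if all Newton matrices at points near $\bar x$ are invertible, with inverses of norm at most some $\mu$.

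*Theorem 5. Let $\bar x$ be a regular solution. Suppose each $F^i$ is $(p,\omega)$-semismooth at $\bar x$ with respect to $D^i$, and $\int_0^1\omega(r)^p\,dr/r<\infty$. Then there is a $C_0$ such that, for all $x_1$ near $\bar x$, the iteration either reaches $\bar x$ or has ratios $\rho_k=|x_{k+1}-\bar x|/|x_k-\bar x|$ with $\|\rho\|_p\le C_0$. In the latter case*

$$|x_{k+1}-\bar x|\le(C_0k^{-1/p})^k\,|x_1-\bar x|. \tag{5.2}$$

*In particular, this holds with $p=(n+1)/2$ at a regular solution if the $F^i$ are extremal compositions with modulus $r^\alpha$, $\alpha>0$, and the $D^i$ are their generalized gradients or chain rule maps.*

Proof: Put $t_k=|x_k-\bar x|$, and let $\Delta_i$ be the error of $F^i$ at $\bar x$. From

$$x_{k+1}-\bar x=V_k^{-1}[V_k(x_k-\bar x)-\Phi(x_k)]$$

we obtain $\rho_k\le\mu\sum_i\Delta_i(t_k,t_k)$. By Lemma 1, for sufficiently small $R$ we have $\rho_k\le1/2$ whenever $t_k\le R$. So if $t_1\le R$, the pairs $(t_k,t_k)$ are separated and $t_k\le2^{1-k}R$.

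Definition 2, with a common constant $C$, gives

$$\|\rho\|_p\le\mu nC\big(1+\|\omega(2^{1-k}CR)\|_p\big).$$

The right side is finite by the integral condition, and we call it $C_0$. The arithmetic-geometric mean inequality gives $(\rho_1\cdots\rho_k)^{p/k}\le C_0^p/k$, which is (5.2). The last assertion follows from Theorem 4. □

Remark: For one convex equation in one unknown, the observation that slow Newton steps must use up slope is central to Radzik's analysis [15]. The disjoint caps of Lemma 3 play that role in higher dimensions.

Our last result shows that every sufficiently small positive sequence in $\ell^{(n+1)/2}$ occurs as a sequence of ratios.

*Theorem 6. Let $p=(n+1)/2$ and $\beta=1/(3\sqrt n)$. Let $\{\rho_k\}$ be positive, with $\|\rho\|_p\le\beta^3/48$. Then there is a map $\Phi$, each of whose components is a maximum of a compact family of affine functions, for which $0$ is a regular solution and (5.1), from a suitable $x_1\ne0$, gives $|x_{k+1}|=\rho_k|x_k|$ for every $k$. The map is differentiable at each iterate.*

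Proof: Let $\mathbf 1=(1,\dots,1)$, $r=\beta/8$, $\lambda=\beta r$ and $K=B(2\lambda\mathbf1,\lambda)$. Points of $K$ have coordinates in $[\lambda,3\lambda]$, so $K\subset B(0,r)$. Since $\lambda^2/(2r)=\beta^3/16$, Lemma 4 applies with $m=n$ and $\varepsilon_k=3\rho_k$. The resulting vectors $d_k$ have all coordinates at least $\beta$.

Put $t_1=1$, $t_{k+1}=\rho_kt_k$, $x_k=t_kd_k$ and

$$c_k=x_{k+1}+\langle a_k,x_{k+1}\rangle\mathbf1.$$

The coordinates of $c_k$ satisfy $\beta t_{k+1}\le c_k^i\le2t_{k+1}$. Define

$$F^i(y)=y_i+\sup_k\,[\langle a_k,y\rangle-c_k^i].$$

The supremum is a maximum over the compact closure of the pairs $(a_k,c_k^i)$. Since the $c_k^i$ are positive and tend to zero, $\Phi(0)=0$. Every Newton matrix has the form $I+W$ with the rows of $W$ in $K$. Thus $\|W\|\le\sqrt n\,r=1/24$, and the solution is regular.

At $y=x_k$, the $k$th term of the supremum exceeds each later term by at least

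$$\varepsilon_kt_k-2t_{k+1}=t_{k+1}.$$

It exceeds each earlier term by at least

$$\beta t_k-2t_{k+1}-rt_k\ge\beta t_k/2.$$

The terms have a common Lipschitz constant, so in a neighborhood of $x_k$

$$\Phi(y)=y+\langle a_k,y\rangle\mathbf1-c_k.$$

The unique zero of this affine map is $x_{k+1}$, which is therefore the next Newton iterate. □

Remark: If $\rho_k$ is a small multiple of $(k\log^2(k+1))^{-2/(n+1)}$, then

$$|x_{k+1}|=k^{-(2/(n+1)+o(1))k}.$$

The iteration may be started at any $x_k$, hence arbitrarily near the solution. So the exponent $2/(n+1)$ given by Theorem 5 cannot be increased.
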